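# A Short Proof of the Fast Approximation Scheme for Robust Semi-Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Raghvendra, Shirzadian and Yao showed that λ-robust semi-discrete optimal transport admits an almost-linear-time (1+ε)-approximation. Their theorem assumes a fixed dimension, a cost $\|a-b\|^p$ with fixed $p\ge1$, and two oracles for the continuous distribution. We give a shorter proof. The key observation is that a discretization need only preserve costs up to an added function of the source point. This makes local routing around the discrete points unnecessary, along with one of the two oracles. For general $p$ we use a general-purpose minimum-cost flow solver, as the original proof does. For $p=1$ we give and analyze the solver in full. Both algorithms are deterministic and meet the original time bounds.

## 1 Fast Approximation of Robust Optimal Transport

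This paper reproves Theorem A.1 of [1]. Let $\mu$ be a probability density on $\mathbb R^d$ that vanishes outside a compact set $A$. Let $\nu$ be a probability distribution on a set $B$ of $n\ge2$ points. A *plan* is a function $\tau:\mathbb R^d\times B\to\mathbb R_{\ge0}$ whose marginals are at most $\mu$ and $\nu$. It is *complete* if its total mass $M(\tau)$ is 1. For $\lambda>0$, its *λ-robust cost* is

$$w_\lambda(\tau)=\sum_{b\in B}\int \|a-b\|^p\,\tau(a,b)\,da+\lambda\,(1-M(\tau)).$$

A plan is an *(ε,0)-approximate λ-robust plan* if this cost is at most $1+\varepsilon$ times the optimum. We compute one in three steps.

1. **Discretize.** Cut $\mathbb R^d$ into $O(n\varepsilon^{-2d})$ regions and contract the mass of each region to one point.
2. **Solve a capped problem.** Approximate the best complete discrete plan for the cost $c(x,y)=\min\{\|x-y\|^p,\lambda\}$. We use minimum-cost flow for general $p$ and multiplicative weights for $p=1$.
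3. **Lift.** Let every point split its mass among $B$ in the same proportions as its representative. Drop the pairs with $\|a-b\|^p>\lambda$.

The output consists of the regions and the discrete plan, which together specify $\tau$. We work in the real RAM with floor, exponential and logarithm. Let $\Delta$ be the ratio of the largest to the smallest distance in $B$, or 2 if that ratio is smaller.

**Theorem 1.1.** *Let $d,p\ge1$ be constants, $\lambda>0$ and $\varepsilon\in(0,\frac12]$. Suppose the $\mu$-mass of an axis-parallel cube can be computed in time $Q_1$. Then an (ε,0)-approximate λ-robust plan can be computed deterministically in time*

$$O(n\varepsilon^{-2d}Q_1)+(n\varepsilon^{-3d})^{1+o(1)}\log\Delta .$$

*For $p=1$, it can also be computed deterministically in time*

$$O\big(n\varepsilon^{-2d}Q_1+n\varepsilon^{-3d-2}\log^3(\Delta/\varepsilon)\log(n/\varepsilon)\big).$$

The corresponding bounds in [1, Theorem A.1] are

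$$n\varepsilon^{-2d}\log\varepsilon^{-1}\,\big(n^{o(1)}\varepsilon^{-2d}\log\Delta+Q_1+Q_2\big)$$

and, with success probability $\frac12$,

$$O\big(n\varepsilon^{-2d}\log\varepsilon^{-1}\,(\varepsilon^{-2d-4}\log^3\Delta\log n+Q_1+Q_2)\big).$$

Here $Q_2$ is the time to find a ball with a given center and mass. Theorem 1.1 implies both bounds, because a spare factor $\varepsilon^{-d}$ absorbs all factors $\varepsilon^{-o(1)}$. This remains true if $\Delta$ is measured with the larger diameter of $A\cup B$. As in the algorithm of [1], a queried cube may extend beyond $A$.

### 1.1 Comparison with prior work

The only earlier proof we know is that of [1]. We keep its three-step outline, which also appears in [2], and the reduction to capped costs that it adapts from Mukherjee et al. [10]. There are two simplifications.

First, we do no local routing. Near a point $b\in B$, the cost $c(\cdot,b)$ varies by an unbounded factor. The algorithms of [1, 2] therefore route nearby mass greedily, and [1] uses its second oracle for this purpose. We instead prove that the representative $q(a)$ of $a$ satisfies

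$$c(a,b)=c(q(a),b)+g(a)\pm O(\varepsilon)\,c(a,b)\qquad\text{for all }a,b,$$

where $g$ does not depend on $b$. Every complete plan pays the same amount for $g$, so the algorithm can ignore it. That invariance is classical. Our regions are built as in [2] and in approximate Voronoi diagrams [4]. Our contribution is the displayed estimate, which treats all regions and all $p$ at once.

Second, for $p=1$, the proof in [1] needs one graph that both approximates the capped metric and is close to a tree. It obtains this from a random quadtree, relocated cross edges and truncated heights. We impose the cap with one extra vertex and replace the tree by Sherman's lattice routing [12]. That routing need not stay inside the graph, so the two structures never have to be reconciled. The iteration is a variant of Zuzic's boosting method [14]. Related solvers for uncapped geometric transport appear in [8, 9].

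For general $p$, we use the two-tree network of [3], as [1] does, but with free tree arcs. The flow solver requires integer data, while our masses are real. We bridge this with a short scaling argument in the tradition of [7], a step that the proof in [1] does not discuss.

## 2 Details of the Algorithm

Constants may depend on $d$ and $p$. We take $\varepsilon$ below a suitable constant, in particular $\varepsilon\le1/(8d)$, and prove a ratio of $1+O(\varepsilon)$. Dividing $\varepsilon$ by a constant then gives the theorem. Put $N=n\varepsilon^{-2d}$.

A *dyadic cube* is a set $2^i(j+[0,1)^d)$ with $i\in\mathbb Z$ and $j\in\mathbb Z^d$. A *flow* $f$ is a nonnegative function on finitely many arcs. We write $\partial f$ for outflow minus inflow, and say that $f$ *routes* $\partial f$. We use three general-purpose tools.

**Well-separated pairs [6].** Given $M$ points and $\theta\in(0,1)$, a *θ-WSPD* can be built in time $O(M\log M+M\theta^{-d})$. It consists of a binary tree whose leaves are the points, together with $O(M\theta^{-d})$ pairs $\{U,W\}$ of nodes, viewed as disjoint sets of leaves. Both sets of a pair have diameter at most $\theta\operatorname{dist}(U,W)$, and any two distinct points lie on opposite sides of some pair. Fix representatives $u\in U$ and $v\in W$. For $x\in U$ and $y\in W$,

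$$\|x-u\|,\ \|y-v\|\le\theta\|x-y\|,\qquad \big|\,\|u-v\|-\|x-y\|\,\big|\le2\theta\|x-y\|.\tag{1}$$

**Minimum-cost flow [5, 11].** Consider a network with $m$ arcs whose demands, capacities and costs are integers of absolute value at most $Z\ge2$. An optimal flow can be found deterministically in time $m^{1+o(1)}\log^2Z$. An uncapacitated instance with real data can be solved in time $O(m^2\log^2m)$.

**Cycle canceling [13].** A flow on $m$ arcs can be made acyclic in time $O(m\log m)$, without changing what it routes or increasing it on any arc.

The last tool lets us *shortcut* a flow. That is, in time $O(m\log m)$ we can list the endpoints and amounts of $O(m)$ paths that decompose the acyclic flow. Give each source one packet holding its supply, and visit the vertices in topological order. At each vertex, concatenate the available packet lists. Then cut the result by mass into one piece for each outgoing arc and one for the mass absorbed there. With balanced search trees, each operation takes $O(\log m)$ time and creates at most one new packet.

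### 2.1 Construction of the discrete distribution

Scale so that the closest pair of $B$ is at distance 1. Then $\operatorname{diam}B\le\Delta$. A factor-2 overestimate of $\Delta$, which is easy to compute, serves equally well. Put $\rho=\lambda^{1/p}$ and $\rho_0=\min\{\rho,\Delta/\varepsilon\}$.

**Regions.** We create $O(n)$ *anchors*:

- $(b,\rho_0)$ for each $b\in B$;
- $(u,\|u-v\|)$ for each pair of a $\frac14$-WSPD of $B$ whose representatives satisfy $\|u-v\|\le\rho_0$.

An anchor $(u,r)$ contributes the dyadic cubes with side in $(\varepsilon r/2,\varepsilon r]$ that meet the closed ball of radius $r/\varepsilon$ about $u$. Let $\mathcal G$ be the set of all contributed cubes. Any two are nested or disjoint. The *region* of $\square\in\mathcal G$ consists of the points whose smallest containing cube in $\mathcal G$ is $\square$. The uncovered points form the *outer region*.

**Representatives.** Let $3\square$ be the block of $3^d$ equal dyadic cubes centered at $\square$. If $3\square$ contains a point of $B$, one such point represents the region of $\square$. Otherwise the center of $\square$ does.

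Let $s$ be the largest power of two that is at most $\varepsilon\min\{1,\rho\}/2$. Represent the outer region by a point of $s\mathbb Z^d$ whose distance from $B$ lies in $[\rho_0,3\rho_0]$. To find one, add $2\rho_0e_1$ to a point of $B$ with largest first coordinate and round.

Let $q(a)$ be the representative of the region containing $a$. Let $P$ consist of $B$ and all representatives, and put $\hat\mu(x)=\mu(q^{-1}(x))$ for $x\in P$.

**Lemma 2.1.** *The set $P$ has $O(N)$ points, minimum distance at least $s$, and diameter $O(\Delta/\varepsilon^2)$. The construction takes time $O(NQ_1+N\log N\log\Delta)$.*

*Proof.* Each anchor contributes $O(\varepsilon^{-2d})$ cubes, all within distance $O(\rho_0/\varepsilon)$ of $B$. Every side length is at least $2s$. Hence the representatives outside $B$ lie in $s\mathbb Z^d$, and by construction they are at distance at least $s$ from $B$.

There are $O(\log\Delta)$ side lengths. For each, sort the cubes of that size, and sort $B$ by grid cell. Binary searches then give all representatives and the containment forest of $\mathcal G$. The mass of a region is the mass of its cube (or 1, for the outer region) minus the masses of its children (or of the roots). This takes one query per cube. ∎

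Let $z(a)$ be the point of $B$ nearest to $a$, with ties broken by a fixed order. Define

$$g(a)=c(a,z(a))-c(q(a),z(a)).$$

The functions $z$ and $g$ appear only in the analysis.

**Lemma 2.2.** *There is a constant $C$ such that, for all $a\in\mathbb R^d$ and $b\in B$,*

$$c(q(a),b)\le C\,c(a,b),\qquad |c(a,b)-c(q(a),b)-g(a)|\le C\varepsilon\,c(a,b).$$

*Proof.* Write $q=q(a)$, $z=z(a)$, $t=\|a-b\|$ and $\bar t=\min\{t,\rho\}$, so that $c(a,b)=\bar t^{\,p}$. It suffices to show that

$$\|q-b\|,\ \|q-z\|=O(t)\qquad\text{and}\qquad\min\{\|a-q\|,\|b-z\|\}=O(\varepsilon\bar t).\tag{2}$$

Indeed, the first inequality of the lemma is then immediate. The second concerns

$$c(a,b)-c(q,b)-c(a,z)+c(q,z).$$

All four distances here are $O(t)$, and on that range the function $x\mapsto\min\{x,\rho\}^p$ is $O(\bar t^{\,p-1})$-Lipschitz. We can pair the terms so as to compare $a$ with $q$, or so as to compare $b$ with $z$. By (2), the better pairing gives $O(\varepsilon\bar t^{\,p})$.

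*Outer region.* Both $a$ and $q$ are at distance at least $\rho_0$ from $B$. If $\rho_0=\rho$, all four costs equal $\lambda$ and the lemma holds directly. Otherwise $\Delta/\varepsilon=\rho_0\le\bar t$. Then $\|b-z\|\le\varepsilon\bar t$, and all of $B$ lies within $3\rho_0+\Delta\le4t$ of $q$. This gives (2).

*Region of a cube with side $\ell$.* Every anchor has $r\le\rho_0$, so $\ell\le\varepsilon\rho_0$. We claim that

$$\min\{\ell,\|b-z\|\}\le3\varepsilon\|a-b\|\qquad\text{for every }b\in B.\tag{3}$$

Assume $b\ne z$, and note that $\|b-z\|\le2t$. Let $u,v$ represent the WSPD pair separating $b$ from $z$, and put $r=\|u-v\|$. By (1),

$$\|b-z\|/2\le r\le3t\qquad\text{and}\qquad\|a-u\|\le3t/2.$$

If $\ell\le\varepsilon r$, then (3) holds. Otherwise $r<\rho_0$, so $(u,r)$ is an anchor. Its cubes have side less than $\ell$ and therefore miss $a$. Thus $r/\varepsilon<\|a-u\|\le3t/2$, and $\|b-z\|\le2r\le3\varepsilon t$. This proves (3).

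Since $\|a-q\|\le2\sqrt d\,\ell$ and $\ell\le\varepsilon\rho$, inequality (3) gives the second half of (2). For the first half, it is enough to show $\|a-q\|=O(\|a-z\|)$.

If $3\square$ misses $B$, this follows from $\|a-z\|\ge\ell$. Otherwise $q\in B$, and we apply (3) with $b=q$. Its right side is at most $6\sqrt d\,\varepsilon\ell<\ell$. Hence $\|q-z\|\le3\varepsilon\|a-q\|\le\|a-q\|/2$, and so $\|a-q\|\le2\|a-z\|$. ∎

### 2.2 Reduction to capped costs

Write $c(\tau)$ for the cost of a complete plan under $c$. Its *truncation* is obtained by dropping the pairs with $\|a-b\|^p>\lambda$.

**Lemma 2.3 ([1, 10]).** *If a complete plan is within a factor $1+\varepsilon$ of optimal for $c$, then its truncation is an (ε,0)-approximate λ-robust plan.*

*Proof.* The truncation of $\tau$ has robust cost exactly $c(\tau)$. Conversely, any plan $\tau'$ can be completed by coupling its unused masses arbitrarily. This costs at most $\lambda$ per unit, so the completed plan has capped cost at most $w_\lambda(\tau')$. ∎

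In Sections 2.3 and 2.4, $\mathrm{OPT}$ denotes the least capped cost of a complete plan from $\hat\mu$ to $\nu$. We assume $\hat\mu\neq\nu$, since otherwise all mass stays in place.

For these two sections we also normalize the instance. If $\rho$ exceeds the diameter bound of Lemma 2.1, lower it to that bound. This changes no cost on $P$. Then divide all lengths by $s$. Distinct points of $P$ are now at distance at least 1, and

$$\lambda\ge2,\qquad k:=\lceil\log_2\lambda\rceil=O(\log(\Delta/\varepsilon)).$$

### 2.3 The capped problem for general $p$

**Network.** Take two copies of the tree of an ε-WSPD of $P$. Direct one upward and the other downward, with all tree arcs free. Put supply $\hat\mu(x)$ at the leaf $x^\uparrow$ and demand $\nu(x)$ at $x^\downarrow$. Add these cross arcs:

- $U^\uparrow\to W^\downarrow$ and $W^\uparrow\to U^\downarrow$, of cost $c(u,v)$, for each pair;
- $x^\uparrow\to x^\downarrow$, of cost 0, for each $x\in P$;
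- an arc of cost $\lambda$ from the upward root to the downward root.

There are $m=O(N\varepsilon^{-d})$ arcs, all uncapacitated, with costs $\omega(e)\in\{0\}\cup[1,\lambda]$.

**Lemma 2.4.** *A complete plan from $\hat\mu$ to $\nu$ of cost $(1+O(\varepsilon))\mathrm{OPT}$ can be found in time $(N\varepsilon^{-d})^{1+o(1)}k$.*

*Proof.* A path from $x^\uparrow$ to $y^\downarrow$ uses exactly one cross arc. By (1), every such path costs at least $(1-2\varepsilon)^pc(x,y)$, and some such path costs at most $(1+2\varepsilon)^pc(x,y)$. It therefore suffices to find a $(1+\varepsilon)$-approximate flow and shortcut it. If $k>m$, the $O(m^2\log^2m)$ algorithm is fast enough. So assume $k\le m$. It remains to reduce to small integers.

Let $\omega_t=\min\{\omega,t\}$, and let $O_t$ be the optimal flow cost under $\omega_t$. Put $\operatorname{gap}_t(f)=\omega_t(f)-O_t$. For $t=2^j$ and $j=0,\dots,k$, we maintain a feasible flow $f$ with

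$$\operatorname{gap}_t(f)\le(j\varepsilon/k)\,O_t.$$

The case $j=k$ is what we need. For $t=1$, send $\min\{\hat\mu(x),\nu(x)\}$ along each arc $x^\uparrow\to x^\downarrow$ and the rest through the roots. This flow is optimal.

To pass from $t$ to $2t$, set

$$V=\omega_{2t}(f)\le2\omega_t(f)\le4O_{2t},\qquad K=\lceil16m^2k/\varepsilon\rceil,\qquad \xi=V/(tK).$$

Call a signed circulation $h$ *small* if $f+h\ge0$ and its entries are multiples of $\xi$ of absolute value at most $mV/t$. Round $\omega_{2t}$ down to multiples of $t/K$, find a cheapest small circulation for these costs, and add it to $f$. With reverse arcs representing negative values, this is an integer flow problem with data at most $mK$. It takes time $m^{1+o(1)}\log^2(m/\varepsilon)$.

For the analysis, let $f^*$ be optimal for $\omega_{2t}$. Decompose $f^*-f$ into at most $m$ cycle flows, each agreeing in sign with $f^*-f$ on its arcs. Reducing the values of any of these cycles and adding the result to $f$ gives a feasible flow. Let $h$ be the sum of the cycles that use an arc with $\omega(e)>t$, and let $h'$ be the sum of the others. Since $f+h'$ is feasible,

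$$\operatorname{gap}_{2t}(f+h)=-\omega_{2t}(h')=-\omega_t(h')\le\operatorname{gap}_t(f).$$

On an arc with $\omega(e)>t$, both $f$ and $f^*$ are at most $V/t$. So each cycle of $h$ has value at most $V/t$. Rounding these values down to multiples of $\xi$ gives a small circulation, and changes the cost by at most $m^2\xi\cdot2t=2m^2V/K$.

Rounding the arc costs changes the cost of any small circulation by at most $m^2V/K$. The gap therefore grows by at most $4m^2V/K\le(\varepsilon/k)O_{2t}$. Since $O_t\le O_{2t}$, the invariant is preserved. ∎

### 2.4 The capped problem for $p=1$

Now $c$ is a metric. Add a point $o$ at distance $\lambda/2$ from every point of $\mathbb R^d$, which preserves the triangle inequality. Flows may use arcs between any points of this space.

Put $\eta=\hat\mu-\nu$. Shortcut a flow that routes $\eta$, and leave the common mass $\min\{\hat\mu,\nu\}$ in place. This gives a complete plan of no greater cost. Hence every such flow costs at least $\mathrm{OPT}$, and it suffices to find one of cost $(1+O(\varepsilon))\mathrm{OPT}$.

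**Sparse graph.** Let $H$ join $o$ to every point of $P$, and join the two representatives of each pair of an ε-WSPD of $P$. Include both directions of each edge, for $m=O(N\varepsilon^{-d})$ arcs in total.

Put $\kappa=(1+2\varepsilon)/(1-2\varepsilon)$, so that $2\varepsilon\kappa+1+2\varepsilon=\kappa$. By (1) and the usual induction on $\|x-y\|$, any $x,y\in P$ are joined by a path of cost at most $\kappa\|x-y\|$. The path through $o$ costs $\lambda$. So their distance in $H$ is at most $\kappa\,c(x,y)$.

For a function $\psi$ on $P\cup\{o\}$ and an arc $e=(x,y)$, write $\nabla\psi(e)=(\psi(x)-\psi(y))/c(e)$. Summing along shortest paths, weighted by an optimal plan, gives

$$\langle\psi,\eta\rangle\le\kappa\,\mathrm{OPT}\cdot\max_{e\in H}\nabla\psi(e).\tag{4}$$

**Coarse routing.** Following Sherman [12], define linear maps $\Pi_i$ on finitely supported signed measures. Let $\Pi_0$ be the identity. For $i\ge1$, round each coordinate of $x$ independently to one of the two adjacent multiples of $2^i$, preserving its mean, and let $\Pi_i\delta_x$ be the resulting distribution.

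A distribution on two given values is determined by its mean, so $\Pi_{i+1}\Pi_i=\Pi_{i+1}$. Moving one coordinate of $x$ by $t$ changes $\Pi_i\delta_x$ by at most $2t/2^i$ in $\ell_1$ when $i\ge1$. Thus

$$2^i\|\Pi_i(\delta_x-\delta_y)\|_1\le2\min\{2^i,\|x-y\|_1\}\qquad(x,y\in P).\tag{5}$$

This also holds for $i=0$, because distinct points of $P$ are at least 1 apart.

For a vector $\zeta$ on $P\cup\{o\}$ with sum zero, let $\Pi_i\zeta$ ignore the entry at $o$. Define

$$R(\zeta)=2\sqrt d\sum_{i=0}^k2^i\|\Pi_i\zeta\|_1,\qquad\alpha=8d(k+1).$$

**Lemma 2.5.** *After $O(Nk\log N)$ preprocessing, the following can be computed from $\zeta$ in time $O(Nk)$:*

1. *a flow that routes $\zeta$ at cost at most $R(\zeta)$;*
2. *a function $\varphi$ on $P\cup\{o\}$ that is $\alpha$-Lipschitz for $c$ and satisfies $\langle\varphi,\zeta\rangle=R(\zeta)$.*

*Proof.* At each level only $O(N)$ points can carry mass. We index them once by sorting.

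For $i=0,\dots,k-1$, move $\Pi_i\zeta$ to $\Pi_{i+1}\zeta$ by splitting each mass according to the rounding probabilities. Negative masses use the reverse arcs. Each unit travels at most $2^{i+1}\sqrt d$. Finally move $\Pi_k\zeta$ to $o$, at cost $\lambda/2\le2^k$ per unit. This proves the first part.

For the second part, use the sign vector as in [14]. Set $\varphi(o)=0$ and

$$\varphi(x)=2\sqrt d\sum_{i=0}^k2^i\,\langle\operatorname{sgn}(\Pi_i\zeta),\Pi_i\delta_x\rangle .$$

By linearity, $\langle\varphi,\zeta\rangle=R(\zeta)$. By (5) and $2^i\le2\lambda$, each level contributes at most $8d\,c(x,y)$ to $|\varphi(x)-\varphi(y)|$. Each level also contributes at most $4\sqrt d\,\lambda\le8d\,c(x,o)$ to $|\varphi(x)|$. ∎

**Multiplicative weights.** Start with $\psi=0$ and budget $\gamma=R(\eta)$. Let $F$ be the flow of Lemma 2.5 for $\eta$, and put $\beta=\varepsilon/(2\alpha^2)$.

In each round, let $\pi$ be the probability distribution on the arcs of $H$ proportional to $\exp(\nabla\psi(e))$. The flow $f(e)=\gamma\pi(e)/c(e)$ costs exactly $\gamma$. Apply Lemma 2.5 to $\zeta=\eta-\partial f$, obtaining a flow $f'$ and a function $\varphi$.

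- **(a)** If $R(\zeta)\le\varepsilon\gamma$, set $F\leftarrow f+f'$ and $\gamma\leftarrow\gamma/(1+\varepsilon)$.
- **(b)** Otherwise set $\psi\leftarrow\psi+\beta\varphi$.

Stop after $\lceil4\alpha^2\varepsilon^{-2}\ln m\rceil$ rounds of type (b), and shortcut $F$.

**Lemma 2.6.** *For $p=1$, this gives a complete plan from $\hat\mu$ to $\nu$ of cost $(1+O(\varepsilon))\mathrm{OPT}$ in time $O(N\varepsilon^{-d-2}k^3\log(N/\varepsilon))$.*

*Proof.* At all times $F$ routes $\eta$, and

$$\mathrm{OPT}\le c(F)\le(1+\varepsilon)^2\gamma.\tag{6}$$

Initially $\gamma\le\alpha\,\mathrm{OPT}$, by the second part of Lemma 2.5. So there are $O(\varepsilon^{-1}\log\alpha)$ rounds of type (a). Each round takes time $O(m+Nk)$. This gives the time bound, which also covers preprocessing and shortcutting.

To bound the cost, consider

$$\Phi=\ln\Big(\frac1m\sum_{e\in H}\exp\nabla\psi(e)\Big)-\frac{\langle\psi,\eta\rangle}{\gamma}.$$

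It starts at 0, and we show that it never increases. The values $\nabla\psi(e)$ sum to zero, so the first term is nonnegative by convexity. Hence $\Phi\le0$ implies $\langle\psi,\eta\rangle\ge0$, and lowering $\gamma$ in a round of type (a) cannot increase $\Phi$.

In a round of type (b), we have $|\beta\nabla\varphi|\le\beta\alpha\le1$ and $\sum_e\pi(e)\nabla\varphi(e)=\langle\varphi,\partial f\rangle/\gamma$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the change in $\Phi$ is at most

$$\frac{\beta\langle\varphi,\partial f-\eta\rangle}{\gamma}+\beta^2\alpha^2=-\frac{\beta R(\zeta)}{\gamma}+\beta^2\alpha^2<-\frac{\varepsilon^2}{4\alpha^2}.$$

At the end $\Phi<-\ln m$, so $\gamma\max_e\nabla\psi(e)<\langle\psi,\eta\rangle$. The maximum is nonnegative, so (4) yields $\gamma<\kappa\,\mathrm{OPT}$. Now apply (6). ∎

### 2.5 From the discrete plan to a semi-discrete plan

Return to the units and the cap of Section 2.1. The *lift* of a complete plan $\sigma$ from $\hat\mu$ to $\nu$ is

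$$\tau(a,b)=\mu(a)\,\frac{\sigma(q(a),b)}{\hat\mu(q(a))},$$

where $0/0=0$. It is a complete plan from $\mu$ to $\nu$.

**Lemma 2.7.** *If $\sigma$ is within a factor $1+O(\varepsilon)$ of optimal for $c$, then so is its lift.*

*Proof.* Any complete plan $\tau'$ contracts to the discrete plan $\hat\tau'(x,b)=\int_{q^{-1}(x)}\tau'(a,b)\,da$. The lift $\tau$ contracts to $\sigma$. Put $G=\int g(a)\mu(a)\,da$. Integrating Lemma 2.2 against $\tau'$ gives

$$c(\hat\tau')\le C\,c(\tau'),\qquad|c(\tau')-c(\hat\tau')-G|\le C\varepsilon\,c(\tau').$$

The number $G$ is the same for all complete plans. Hence, for every complete $\tau'$,

$$(1-C\varepsilon)\,c(\tau)\le G+c(\sigma)\le G+c(\hat\tau')+O(\varepsilon)\,c(\hat\tau')\le(1+O(\varepsilon))\,c(\tau').\qquad∎$$

### 2.6 Combining the steps

*Proof of Theorem 1.1.* Construct $\hat\mu$ as in Section 2.1. Compute $\sigma$ by Lemma 2.4, or by Lemma 2.6 for the second bound. Return the truncation of its lift. By Lemmas 2.7 and 2.3, this is an $(O(\varepsilon),0)$-approximate λ-robust plan.

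Add the time in Lemma 2.1 to that of the chosen solver, and substitute $N=n\varepsilon^{-2d}$ and $k=O(\log(\Delta/\varepsilon))$. This gives the two stated bounds. No step uses randomness. ∎
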